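# Optimal finite-size convergence of correlated Gaussian extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the maximum of $N$ jointly Gaussian variables of zero mean and unit variance can approach the Fisher-Tippett-Gumbel distribution when the correlation matrix is arbitrary and may depend on $N$. The error is the largest difference between the integrated distributions after the best shift and rescaling. For independent variables it is of order $1/\ln N$. We prove that for large $N$ it is at least a constant times $N^{-1/2}/\ln^2N$, and we construct nonstationary correlations for which it is $N^{-1/2+o(1)}$. More generally, if the median of the maximum is asymptotic to $\sqrt{2\kappa\ln N}$ with $0<\kappa\le1$, the best convergence exponent is $2\sqrt{1-\kappa}\,(1-\sqrt{1-\kappa})$.

---

Applications of extreme value statistics replace the distribution of the largest of $N$ observations by a limit law [1], so their accuracy depends on the size of the finite-size (FS) correction. Györgyi, Moloney, Ozogány and Rácz [2,3] classified this correction for independent, identically distributed (iid) variables by the exponent $\gamma'$ in its amplitude $N^{\gamma'}$. The Gaussian parent has $\gamma'=0$. Indeed, Hall [4] proved that its distance from the Fisher-Tippett-Gumbel (FTG) limit is of order $1/\ln N$ under the best linear normalization. Squaring the maximum [5] or using a penultimate approximation [6] gains one more logarithm. Stationary correlations that decay fast enough leave the rate unchanged [7], and the simulations of Ref. [2] show the iid correction in $1/f^\alpha$ noise with small $\alpha$. Stronger correlations can change the limit itself [8,9]. Accordingly, the power-law convergence found in Ref. [2] for $\alpha>1$ is towards other distributions. This raises the question of whether correlations can give a Gaussian parent power-law convergence to the FTG law, and how large the power can be.

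Here we answer the question by optimizing over all correlation matrices. We first derive a lower bound on the FS correction from Ehrhard's inequality [10]. Bobkov [11] used that inequality to characterize the laws of Gaussian suprema with unrestricted means, variances and number of variables. In our problem all three are fixed. We then construct correlations that attain the exponent of the bound. To our knowledge, neither a power-law example with standard normal marginals nor the optimal exponent was known. We end with remarks on standardization by the mean and variance.

Let $X_1,\dots,X_N$ be jointly Gaussian with zero means, unit variances and correlation matrix $R$. Write $F(u)=\mathbb P(\max_iX_i\le u)$, $M(x)=e^{-e^{-x}}$ and $L=\ln N$. The FS error is
$$
d_N=\inf_{a>0,\,b}\ \sup_x|F(ax+b)-M(x)|. \tag{1}
$$
We prove two statements.

**(A)** *There is an absolute constant $c>0$ such that, for all large $N$,*
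$$
\frac{c}{\sqrt N\,\ln^2N}\ \le\ \inf_R d_N\ \le\ N^{-1/2+o(1)}. \tag{2}
$$

**(B)** *Fix $0<\kappa\le1$. For every sequence of correlation matrices such that the median of the maximum is asymptotic to $\sqrt{2\kappa\ln N}$,*
$$
d_N\ge N^{-\omega(\kappa)-o(1)},\qquad \omega(\kappa)=2\sqrt{1-\kappa}\,\big(1-\sqrt{1-\kappa}\big). \tag{3}
$$
*There is such a sequence, of nonsingular matrices with nonnegative entries, for which $d_N=N^{-\omega(\kappa)+o(1)}$.*

In the notation of Ref. [2], correlations thus extend the single value $\gamma'=0$ of the Gaussian parent to exactly the interval $[-1/2,0]$. It is convenient to parametrize $\kappa$ by $\rho\in[0,1)$ through
$$
\frac1\kappa=1+\frac{\rho^2}{4(1-\rho)},\qquad\text{so that}\qquad \sqrt{1-\kappa}=\frac{\rho}{2-\rho},\quad \omega(\kappa)=\rho\kappa. \tag{4}
$$
The maximum $\omega=1/2$ occurs at $\kappa=3/4$, $\rho=2/3$. Hence the upper bound in (A) is a case of (B).

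We begin with the lower bounds. Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution and tail. Recall that $\bar\Phi$ is log-concave and that $\varphi(v)/\bar\Phi(v)\ge v$, so $e^{v^2/2}\bar\Phi(v)$ decreases. We need three properties of $F$.

First, after repeated variables are discarded, ties have probability zero. Conditioning on $X_i=u$ then gives the density
$$
f(u)=\varphi(u)\sum_i\mathbb P\big(X_j-R_{ij}X_i\le(1-R_{ij})u\ \text{ for all }j\ne i\big).
$$
Thus $f/\varphi$ is nondecreasing, as is known from work on anti-concentration [12].

Second, Ehrhard's inequality [10] states that the standard Gaussian measure $\mathbb P_0$ satisfies
$$
\Phi^{-1}\big(\mathbb P_0(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(\mathbb P_0(A))+(1-s)\,\Phi^{-1}(\mathbb P_0(B))
$$
for convex sets $A,B$ of positive measure and $0<s<1$. The maximum is a convex function of a standard Gaussian vector, so $\Phi^{-1}\circ F$ is concave where $F>0$.

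Third, $\bar\Phi\le1-F\le N\bar\Phi$. For $v=\Phi^{-1}(F(u))$ this gives $v\le u$ and $e^{(u^2-v^2)/2}\le\bar\Phi(v)/\bar\Phi(u)\le N$, that is,
$$
u^2\le v^2+2L. \tag{5}
$$

Suppose now that, for some $a>0$ and $b$,
$$
\sup_x|F(ax+b)-M(x)|\le e^{-D}/L, \tag{6}
$$
where $D/L$ lies in a fixed compact subset of $(0,\infty)$ and $N$ is large. Then
$$
1-F(ax+b)=e^{-x}\,[1+O(1/L)],\qquad \ln L\le x\le D+1. \tag{7}
$$
The first property gives $f(u+a)\ge f(u)e^{-au-a^2/2}$. Integrate this over $u=ax+b$ with $\ln L\le x\le\ln L+1$ and use (7). The result is
$$
ab+a^2(\ln L+2)\ge1-O(1/L). \tag{8}
$$

Next put $h(x)=\Phi^{-1}(F(ax+b))$. By (7), $h(D)^2=2D+\delta$ with $\delta=O(\ln L)$. Eq. (7) and $\varphi(v)/\bar\Phi(v)\ge v$ also give $h(D+1)-h(D)\le[1+O(1/L)]/h(D)$. For fixed $t>1$, concavity yields
$$
0<h(tD)\le h(D)+(t-1)D\,[1+O(1/L)]/h(D).
$$
Squaring and applying (5), we obtain
$$
(b+atD)^2\le2L+\tfrac12(1+t)^2D+\big[1-\tfrac14(t-1)^2\big]\delta+O(1). \tag{9}
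$$

For (A), take $t=3$, which removes the term in $\delta$. By (8) and the arithmetic-geometric mean inequality,
$$
(b+3aD)^2\ge\Big[\frac{1-O(1/L)}a+a(3D-\ln L-2)\Big]^2\ge12D-4\ln L-O(1).
$$
The right side of (9) is $2L+8D+O(1)$. Hence $D\le L/2+\ln L+O(1)$, with an absolute constant when $L/2\le D\le L$. So (6) is impossible for $D=L/2+\ln L+C$ if $C$ is a large enough constant. This proves the lower bound in (2).

For (B), suppose that (6) holds along a subsequence with $D=\omega L$, $\omega>0$. We must show that $\omega\le\omega(\kappa)$. Eqs. (8) and (9) give $a(tD-\ln L-2)\le b+atD=O(\sqrt L)$, so $a=O(L^{-1/2})$. The median is $b+O(a)$, whence $b\sim\sqrt{2\kappa L}$, and (8) becomes $ab\ge1-o(1)$. Put $\rho'=\omega/\kappa$, divide (9) by $b^2$ and pass to the limit:
$$
\Big(1+\frac{t\rho'}2\Big)^2-\frac{\rho'}4(1+t)^2\le\frac1\kappa\qquad\text{for all }t>1.
$$
The left side is unbounded in $t$ if $\rho'\ge1$, so $\rho'<1$. The choice $t=1/(1-\rho')$ gives $1+\rho'^2/[4(1-\rho')]\le1/\kappa$. Comparison with (4) shows that $\rho'\le\rho$, which proves (3).

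We now turn to the examples. For $\kappa=1$ independent variables suffice [4], so fix $0<\rho<1$. Let $\eta>0$ be small in terms of $\rho$, and let $S\to\infty$. We shall construct centered Gaussian variables of common variance $S$, with nonnegative correlations. Their number $N_0$ and the distribution $F_0$ of their maximum will satisfy
$$
\ln N_0\le\Big[\frac1{2\kappa}+O(\eta)\Big]S,\qquad
\sup_x|F_0(S+x_0+x)-M(x)|\le Ce^{-(\rho/2-6\eta)S}, \tag{10}
$$
with $x_0=O(\eta)S$. The constants in $O(\eta)$ and $O(\eta^2)$ depend only on $\rho$. All other constants may depend on $\rho$ and $\eta$, but not on $S$.

The variables are arranged in nested blocks, as in Derrida's generalized random energy model [13], but the blocks have many different sizes. We first choose the numbers of blocks so that the maximum has a nearly exponential tail. We then correct that tail by letting selected pairs of blocks share their common component. A weak common noise finally removes the rapidly oscillating part of the error.

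The first two steps use the same approximation scheme, which we set up in general form. Let $g_W$ be the centered Gaussian density of variance $W$, and let $\|\cdot\|$ be the supremum norm. Completing the square gives
$$
[g_W*(e^{-l\,\cdot}\,r)](x)=e^{-lx+l^2W/2}\,(g_W*r)(x-lW). \tag{11}
$$
Fix a real Schwartz function $\Pi$ whose Fourier transform $\hat\Pi(\nu)$ has compact support and equals $1$ for $|\nu|\le2/\eta^2$. For bounded measurable $r$,
$$
\|g_W*(r-\Pi*r)\|\le Ce^{-S}\|r\|,\qquad \eta^4S\le W\le S. \tag{12}
$$
Indeed, $(1-\hat\Pi)e^{-W\nu^2/2}$ is supported where $W\nu^2/2\ge2S$. It and its derivative therefore have $L^2$ norms $O(e^{-S})$, and these control the $L^1$ norm of $g_W-g_W*\Pi$.

Let $J=[x_-,x_+]=[\tau_-S,\tau_+S]$ with fixed $\tau_-<\tau_+$. The *labels* of $J$ are the points $y\in S^{-1}\mathbb Z$ within distance $\sqrt S$ of $J$. A family of functions $K_y$, depending on $S$, is *admissible* if it has two properties.

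(i) $0\le K_y(x)\le Ce^{-c|x-y|}$ for some constants $C,c>0$.

(ii) Whenever $S\to\infty$ and $y/S\to\tau$, we have $K_y(y+t)\to\beta_\tau(t)$ locally uniformly in $t$. The limit is jointly continuous in $(\tau,t)$, and $\hat\beta_\tau$ has no real zero.

Given $q>0$, a *move* with label $y$ contributes the function $qe^yK_y(x)\chi(x)$. The factor $\chi$ may depend on the move and on all earlier moves. We require only that $0\le\chi\le1$, and that $\chi=1-o(1)$ on $J$, uniformly over the moves.

**Lemma.** *For an admissible family there are constants $A,C>0$ with the following property for large $S$. Suppose that $\|r_0\|\le\varepsilon$ and $qe^{x_+}\le\varepsilon e^{-\eta S/2}$. Then one can make $n_y$ moves with each label $y$, where*
$$
C^{-1}\le n_y\,Sqe^y/\varepsilon\le C, \tag{13}
$$
*so that the sum $\Delta$ of their contributions satisfies*
$$
A\varepsilon+r_0-\Delta=r-\Pi*r+E. \tag{14}
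$$
*Here $\|r\|+\|E\|\le C\varepsilon$, and $|E(x)|\le C\varepsilon e^{x-x_+}$ on $J$.*

To prove this we divide by the nonvanishing Fourier transform, as in Wiener's Tauberian theorem [14], and then iterate. Define $Q_\tau$ by $\hat Q_\tau=\hat\Pi/\hat\beta_\tau$. By (i) and (ii), $Q_\tau$ is a real Schwartz function that depends continuously on $\tau\in[\tau_-,\tau_+]$, and $\int Q_\tau=1/\int\beta_\tau>0$. Let $\tau(y)$ be the point of $[\tau_-,\tau_+]$ nearest to $y/S$. If $A_0$ is a large constant, the weights
$$
w_y=[Q_{\tau(y)}*(A_0+r)](y)
$$
lie in a fixed interval $[1,C]$ for all $\|r\|\le1$. Uniformly in such $r$ and in $x\in J$,
$$
S^{-1}\sum_yw_yK_y(x)=A_0+(\Pi*r)(x)+o(1). \tag{15}
$$

To see (15), fix $\ell$. Labels with $|y-x|>\ell$ contribute $O(e^{-c\ell})$. In the other terms, (ii) and compactness let us replace $K_y(x)$ by $\beta_{\tau(x)}(x-y)$, and $Q_{\tau(y)}$ by $Q_{\tau(x)}$, at a total cost $o(1)$. What remains is a Riemann sum. Its integrands are equicontinuous, because the functions $Q_\tau*r$ are uniformly Lipschitz. Letting $S\to\infty$ and then $\ell\to\infty$ gives (15), since $\beta_\tau*Q_\tau=\Pi$. Omitting labels with $y>x+\sqrt S$ does not affect this conclusion.

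Now put $A=A_0/(1-e^{-1})$, $\varepsilon_i=e^{-i}\varepsilon$, $J_i=[x_-,x_+-i]$ and $I=\lceil x_+-x_-\rceil$. At step $i=0,\dots,I-1$ we have a function $r_i$ with $\|r_i\|\le\varepsilon_i$. Take the weights $w_y$ belonging to $r_i/\varepsilon_i$. For each label $y\le x_+-i+\sqrt S$, make $\lfloor\varepsilon_iw_y/(Sqe^y)\rfloor$ moves. The quantity being rounded is at least $e^{\eta S/2-\sqrt S}/S$, so rounding changes it by a factor $1-o(1)$.

Let $\Delta_i$ be the total contribution of step $i$, and set $u_i=A_0\varepsilon_i+\Pi*r_i-\Delta_i$. By (i) and (15), $u_i=O(\varepsilon_i)$ everywhere and $u_i=o(\varepsilon_i)$ on $J_i$, uniformly in $i$. For large $S$ the function $r_{i+1}=1_{J_i}u_i$ therefore has norm at most $\varepsilon_{i+1}$, and the iteration continues. Moreover,
$$
A\varepsilon_i+r_i-\Delta_i=A\varepsilon_{i+1}+r_{i+1}+(r_i-\Pi*r_i)+1_{J_i^c}u_i .
$$
Summation gives (14), with
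$$
r=\sum_{i<I}r_i,\qquad E=A\varepsilon_I+r_I+\sum_{i<I}1_{J_i^c}u_i.
$$
At $x\in J$ only the terms with $i>x_+-x$ enter the last sum, which gives the bound on $E$. The lower bound in (13) comes from step $0$. The upper bound comes from a geometric series and holds at every stage. The lemma is proved.

We can now define the blocks. Set
$$
V=\eta^4S,\quad z=\sqrt{\rho S},\quad \lambda=\frac{\varphi(z)}{\bar\Phi(z)}=z+O(1/z),\quad \theta_1=1+\eta^2,\quad\theta_2=1-\eta^2.
$$
For $j=1,2$ and each label $y$ of $J'=[\eta S,(\rho/2-\eta)S]$, put
$$
\sigma_j=\lambda/\theta_j,\quad s_j^2=S-V-\sigma_j^2,\quad m_{j,y}=S+y-\sigma_jz,\quad k_{j,y}=\lceil1/\bar\Phi(m_{j,y}/s_j)\rceil .
$$
A *block* of type $j$ and label $y$ consists of the $k_{j,y}$ variables $\sigma_jZ+s_j\xi_i$, where $Z$ and the $\xi_i$ are independent standard normals. Each has variance $S-V$. The maximum of the block, measured from the level $S$, is
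$$
B_j=y+\sigma_j(Z-z)+Y_j,\qquad Y_j=s_j\max_i\xi_i-m_{j,y}. \tag{16}
$$

When $y/S\to\tau$,
$$
\frac{m_{j,y}}{s_j^2}\to\mu_j=\frac{1+\tau-\rho/\theta_j}{1-\eta^4-\rho/\theta_j^2}=1+\frac\tau{1-\rho}+O(\eta^2).
$$
Since $\tau\ge\eta$, these ratios exceed $1+\eta/2>\theta_1$ for large $S$. The usual estimates for the normal tail give
$$
Y_j\Rightarrow G_j/\mu_j,\qquad \mathbb P(Y_j>t)\le2e^{-(1+\eta/2)t}\quad(t\ge0), \tag{17}
$$
where $G_j$ has distribution $M$. Recall that $\mathbb E\,e^{sG_j}=\Gamma(1-s)\ne0$ for $\operatorname{Re}s<1$.

Consider first independent blocks of a fixed type $j$, and take $K_y(x)=e^{x-y}\,\mathbb P(Y_j>x-y)$. By (17) this family satisfies (i), and its limit is $\beta_\tau(t)=e^t\,\mathbb P(G_j>\mu_jt)$. With $\zeta=1+i\nu$,
$$
\int e^{i\nu t}\beta_\tau(t)\,dt=\Gamma(1-\zeta/\mu_j)/\zeta\ne0,
$$
so the family is admissible. By (11) and (16), the tail $p_{j,y}(x)=\mathbb P(B_j>x)$ obeys
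$$
e^xp_{j,y}(x)=q_je^y\,(g_{\sigma_j^2}*K_y)\big(x+\sigma_j(z-\sigma_j)\big),\qquad q_j=e^{\sigma_j^2/2-\sigma_jz}. \tag{18}
$$
The definitions give
$$
e^{-\rho S/2}\le q_j\le e^{-\rho S/2+\eta^4S},\qquad |\sigma_j(z-\sigma_j)|\le2\eta^2S. \tag{19}
$$

Apply the lemma on $J'$ with $q=q_j$, $\chi=1$, $r_0=0$ and $A\varepsilon=1/2$. Each move adds one independent block. The numbers $n_{j,y}$ of blocks satisfy
$$
C^{-1}\le n_{j,y}\,Sq_je^y\le C. \tag{20}
$$
Convolve (14) with $g_{\sigma_j^2}$ and use (12) and (18). We evaluate the result for $x$ in the smaller interval
$$
J=[x_-,x_+]=[2\eta S,(\rho/2-2\eta)S],
$$
for which we reserve the symbols $J$ and $x_\pm$ from now on. The shifted argument in (18) is then at least $3\eta S/4$ from the ends of $J'$. Within $\eta S/2$ of that argument, $E=O(e^{-\eta S/4})$. The remaining points have Gaussian weight at most $2e^{-\eta^2S/8}$. Adding the two types, we find
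$$
\begin{aligned}
\sum_{j,y}n_{j,y}\,p_{j,y}(x)&=e^{-x}\,[1+O(e^{-\eta^2S/8})] &&\text{on }J,\\
\sum_{j,y}n_{j,y}\,p_{j,y}(x)&\le Ce^{-x} &&\text{on }\mathbb R.
\end{aligned}\tag{21}
$$
Call the collection of all these blocks a *group*. Let $p(x)$ be the tail of its maximum, measured from $S$. By independence, $p$ differs from the sum in (21) by $O(e^{-2x})$, so it satisfies the same two estimates.

This accuracy falls far short of (10), and we improve it by *pairing*. Take two unpaired blocks with the same label $y$, one of each type, and give them the same variable $Z$. Their variables $\xi_i$ remain independent. The law of each block is unchanged, so the union bound $p(x)\le Ce^{-x}$ persists. The tail $p(x)$ decreases by exactly $\chi(x)D_y(x)$, where
$$
D_y(x)=\mathbb P(B_1>x,\,B_2>x)-p_{1,y}(x)\,p_{2,y}(x)
$$
is computed with the shared $Z$, and $\chi(x)$ is the probability that all other block maxima are at most $x$. By (21), $1-Ce^{-x}\le\chi\le1$. The decrease of $e^xp(x)$ is therefore a move on $J$, with
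$$
q=\bar\Phi(z),\qquad K_y(x)=e^{x-y}D_y(x)/\bar\Phi(z).
$$

This second family is also admissible, and here it matters that $\theta_2<1<\theta_1$. Both conditional tails increase with $Z$, so $D_y\ge0$. Log-concavity gives $\bar\Phi(z+w/\lambda)\le e^{-w}\bar\Phi(z)$ for all real $w$. With (16) and (17) it follows that
$$
p_{j,y}(y+t)\le\bar\Phi(z)\,e^{-\theta_jt}\,\mathbb E\,e^{\theta_jY_j}\le C\bar\Phi(z)\,e^{-\theta_jt}. \tag{22}
$$
Since $D_y\le\min_jp_{j,y}$, we get $K_y(y+t)\le Ce^{-\eta^2|t|}$, which is (i).

For (ii), the product term in $D_y$ is negligible by (22). The joint probability at $x=y+t$ equals
$$
\mathbb E\,\bar\Phi\big(z+\lambda^{-1}\max_j\theta_j(t-Y_j)\big).
$$
The ratio $\bar\Phi(z+w/\lambda)/\bar\Phi(z)$ tends to $e^{-w}$ locally uniformly, and (17) supplies uniform integrability. Hence
$$
\beta_\tau(t)=e^t\,\mathbb E\min_{j=1,2}e^{-\theta_j(t-G_j/\mu_j)},
$$
with $G_1,G_2$ independent. This function is jointly continuous. The convergence is locally uniform because the joint probability is monotone in $t$. To compute the Fourier transform, condition on $G_1,G_2$ and split the integral where the two exponentials cross. With $\zeta=1+i\nu$ the result is
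$$
\int e^{i\nu t}\beta_\tau(t)\,dt=\frac{2\eta^2}{(\theta_1-\zeta)(\zeta-\theta_2)}\,
\Gamma\Big(1-\frac{\theta_1(\zeta-\theta_2)}{2\eta^2\mu_1}\Big)\,
\Gamma\Big(1-\frac{\theta_2(\theta_1-\zeta)}{2\eta^2\mu_2}\Big). \tag{23}
$$
The arguments of the Gamma functions have real parts $1-\theta_j/(2\mu_j)>0$. Thus (23) is finite and never zero.

Let $A$ now be the constant of the lemma for this family. Put $\varepsilon=e^{-\eta^3S}$, $\alpha_0=1-A\varepsilon$ and $n=\lceil1/\eta\rceil$. We aim at the tail
$$
p_*(x)=\sum_{l=1}^n\frac{(-1)^{l-1}}{l!}\,\alpha_0^l\,e^{-lx-(l^2-l)V/2}. \tag{24}
$$
By (11), $g_V*p_*$ is the Taylor polynomial of degree $n$ of $1-e^{-v}$ at $v=\alpha_0e^{V/2-x}$. On $J$ we have $e^xp_*=\alpha_0+O(e^{-2\eta S})$. Before any pairing, therefore,
$$
e^x(p-p_*)=A\varepsilon+r_0,\qquad |r_0|\le Ce^{-\eta^2S/8}\le\varepsilon\quad\text{on }J.
$$
Set $r_0=0$ outside $J$. The lemma applies, since $\bar\Phi(z)e^{x_+}\le e^{-2\eta S}\le\varepsilon e^{-\eta S/2}$.

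We never run out of unpaired blocks. By (13), (19) and (20), the fraction of the blocks of any type and label that is used is at most
$$
C\varepsilon q_j/\bar\Phi(z)\le C\sqrt S\,e^{-(\eta^3-\eta^4)S}\to0.
$$
After the pairings, the tail of the group satisfies, for every real $x$,
$$
\big|p(x)-p_*(x)-e^{-x}(r-\Pi*r)(x)\big|\le Ce^{-x_+}+C\,1_{\{x<x_-\}}\sum_{l=1}^ne^{-lx}. \tag{25}
$$
On $J$ this is (14). Outside $J$ it follows by bounding the three terms separately.

Next add one independent Gaussian variable of variance $V$ to every member of the group. All variances become $S$, and the tail of the maximum becomes $g_V*p$. Let $x\ge3\eta S$ and convolve (25) with $g_V$. By (11) and (12), the term containing $r-\Pi*r$ contributes $O(e^{-S})$. Since $nV\le\eta S/2$, each term of the last sum contributes
$$
e^{-lx+l^2V/2}\,\bar\Phi\Big(\frac{x-lV-x_-}{\sqrt V}\Big)\le e^{-S/(8\eta^2)}.
$$
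The Taylor remainder associated with (24) is at most $e^{-2\eta S(n+1)}\le e^{-S}$. Consequently
$$
1-(g_V*p)(x)=\exp(-\alpha_0e^{V/2-x})+O(e^{-x_+}),\qquad x\ge3\eta S. \tag{26}
$$

The full system consists of $T=\lceil e^{4\eta S}\rceil$ independent copies of this group. Raising (26) to the power $T$ multiplies the error by at most $T$. With $x_0=\ln(T\alpha_0)+V/2$, we obtain
$$
F_0(S+x)=M(x-x_0)+O(e^{-(\rho/2-6\eta)S}),\qquad x\ge3\eta S.
$$
At $x=3\eta S$ the main term is at most $\exp(-e^{\eta S}/2)$. Monotonicity therefore extends the estimate to all smaller $x$. This is the second assertion in (10).

It remains to count the variables. For $\tau=y/S\le\rho/2$, Eqs. (19), (20) and the definition of $k_{j,y}$ give
$$
\frac{\ln(n_{j,y}k_{j,y})}S\le\frac\rho2-\tau+\frac{(1-\rho+\tau)^2}{2(1-\rho)}+O(\eta)
=\frac12+\frac{\tau^2}{2(1-\rho)}+O(\eta).
$$
By (4) this is at most $1/(2\kappa)+O(\eta)$. There are at most $S^2$ labels, two types and $T$ groups, so (10) is proved.

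To deduce (B), take $S=L/[1/(2\kappa)+C_\rho\eta]$, with $C_\rho$ large enough that $N_0\le N$. Divide all variables by $\sqrt S$, and repeat one of them until there are exactly $N$. Let $\eta\to0$ sufficiently slowly as $N\to\infty$. By (10), the median is asymptotic to $\sqrt{2\kappa L}$ and $d_N\le N^{-\rho\kappa+o(1)}$. Finally, replace $X_i$ by $\sqrt{1-s}\,X_i+\sqrt s\,\xi_i'$ with new independent standard normals $\xi_i'$. This makes the matrix nonsingular and keeps its entries nonnegative. As $s\to0$ the distribution of the maximum converges uniformly to the continuous function $F$, so both estimates survive for small enough $s=s_N$. Together with (3), this completes the proofs of (A) and (B).

The data analysis in Ref. [2] standardizes the maximum to zero mean and unit variance. The lower bounds cover this choice, since they hold for all $a$ and $b$. The examples with $\kappa<1$ also keep their exponent under it. They have $a\asymp L^{-1/2}$ and $b=O(\sqrt L)$, while $\mathbb P(|\max_iX_i|>u)\le2N\bar\Phi(u)$. The range $|x|>L^2$ thus contributes $O(1/N)$ to any fixed moment of $x=(\max_iX_i-b)/a$. Integration by parts on $|x|\le L^2$ shows that each moment is within $N^{-\omega(\kappa)+o(1)}$ of its FTG value. The same bound follows for the standardized integrated distribution and for the skewness.

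We note in closing that power-law convergence to the FTG law requires the maximum to lie below its iid height at leading order, since $\omega(1)=0$. A small reduction is enough: lowering the height by one percent already permits $\omega\approx0.24$. Our examples are nonstationary and asymptotic, and we have not estimated the size $N$ at which they overtake independent variables. The exact subpolynomial factor in (2) remains open.

---

[1] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction* (Springer, New York, 2006).

[2] G. Györgyi, N. R. Moloney, K. Ozogány, and Z. Rácz, Phys. Rev. Lett. **100**, 210601 (2008); arXiv:0712.3993.

[3] G. Györgyi, N. R. Moloney, K. Ozogány, Z. Rácz, and M. Droz, Phys. Rev. E **81**, 041135 (2010).

[4] P. Hall, J. Appl. Probab. **16**, 433 (1979).

[5] P. Hall, Adv. Appl. Probab. **12**, 491 (1980).

[6] J. P. Cohen, Adv. Appl. Probab. **14**, 324 (1982).

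[7] H. Rootzén, Adv. Appl. Probab. **15**, 54 (1983).

[8] Y. Mittal and D. Ylvisaker, Stoch. Proc. Appl. **3**, 1 (1975).

[9] J. Li and S. Muirhead, arXiv:2605.20700; J. Heiny, T. Jiang, T. Pham, and Y. Qi, arXiv:2603.05306.

[10] A. Ehrhard, Math. Scand. **53**, 281 (1983).

[11] S. G. Bobkov, Electron. Commun. Probab. **13**, 266 (2008).

[12] V. Chernozhukov, D. Chetverikov, and K. Kato, Probab. Theory Relat. Fields **162**, 47 (2015).

[13] B. Derrida, J. Physique Lett. **46**, L401 (1985).

[14] N. Wiener, Ann. of Math. **33**, 1 (1932).
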